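# Comon's Conjecture in large order: counterexamples of linear rank, and a bounded gap for bounded border rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang, and Qi proved that the rank and the symmetric rank of a symmetric tensor agree when the rank is at most the order $m$. We show that over $\mathbb C$ this range is optimal up to a constant factor: for every sufficiently large $m$, Comon's Conjecture fails for a $0/1$ tensor of dimension $67$, bounded border rank, and rank $O(m)$. We also show that for complex symmetric tensors the difference of the two ranks is bounded by a function of the border rank alone. More precisely, if the border rank is at most $b$ and $m\ge 2b$, then both ranks equal $\delta m+O_b(1)$, where $\delta$ is the least degree of a reduced curve containing the nonreduced components of the minimal apolar scheme.

**Key words.** tensor, rank, symmetric rank, border rank, Comon's Conjecture

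**AMS subject classifications.** 15A69, 14N07

## 1. Introduction

A symmetric tensor $\mathcal A$ can be written as a sum of arbitrary rank-1 tensors, or as a sum of symmetric ones. The least numbers of terms are its rank $r(\mathcal A)$ and its symmetric rank $r_S(\mathcal A)$. The two agree for matrices, and the following statement goes back to [4].

**Comon's Conjecture.** *Every symmetric tensor satisfies $r(\mathcal A)=r_S(\mathcal A)$.*

Equality is known when (1) the border rank is two [1]; (2) the rank exceeds the rank of the one-mode unfolding by at most one [6]; or (3) the rank is at most the order [14]. In general the conjecture is false. Shitov [12] introduced a method for producing counterexamples, which led to examples by Shitov, by Wang and Seigal [13], and by Lovitz [9]. We refer to [9] for the history, including an error in the example of [12]. The complex examples listed there have order three or four. Li found cubics with gaps two and three [7], and real quartics with arbitrarily large gaps [8].

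Result (3), due to Zhang, Huang, and Qi, says that a large order forces the two ranks to agree. Two questions follow. Does equality persist for ranks that grow faster than the order? If it does not, how far apart can the ranks move as the order grows? We work over $\mathbb C$, answer the first question, and answer the second for tensors of bounded border rank.

Section 2 collects the tools. In section 3 we show that the answer to the first question is no (Theorem 3.5). For every $s\ge1$ and all large $m$, we give a tensor of order $m$ and dimension $s+66$ with
$$r(\mathcal A)+s\le r_S(\mathcal A)\le 2^{s+64}m.$$
Its border rank is bounded independently of $m$. The construction uses a singular monomial curve instead of Shitov's method.

In section 4 we show that at bounded border rank the conjecture fails only by an additive constant (Theorem 4.9). If the border rank is at most $b$ and $m\ge 2b$, then
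$$\delta m-K(b)\le r(\mathcal A)\le r_S(\mathcal A)\le \delta m+K(b),$$
where $\delta$ is the integer of Definition 2.4. Upper bounds linear in $m$ were known, for instance from [2, 5], and bounding the symmetric rank by a curve through an apolar scheme is the method of [2]. The new part is the matching lower bound for arbitrary, nonsymmetric decompositions.

## 2. Preliminaries

Let $V=\mathbb C^n$. We regard a symmetric tensor $\mathcal A\in V^{\otimes m}$ as a linear functional on forms of degree $m$, so that $x^{\otimes m}$ is evaluation at $x$. The *contraction* of $\mathcal A$ with a form $h$ is the functional $f\mapsto\mathcal A(hf)$. The $i$th *flattening* is the pairing $(f,f')\mapsto \mathcal A(ff')$ between forms of degrees $i$ and $m-i$.

The *border rank* is the least $b$ such that $\mathcal A$ is a limit of tensors of rank at most $b$. It bounds the rank of every flattening. If $\mathcal A\in V'^{\otimes m}$ for a subspace $V'$, then projection shows that both ranks can be computed in $V'$.

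**Lemma 2.1** ([14, Corollary 3.7]). *If $x_1,\dots,x_N$ are nonzero and pairwise nonproportional, and $j\ge N-1$, then the tensors $x_a^{\otimes j}$ are linearly independent.*

A finite family of nonzero vectors is *connected* if it has no partition into two nonempty parts whose spans form a direct sum.

**Lemma 2.2** (Lovitz and Petrov [10, Theorem 6]). *If the family $\{x_a\otimes y_a\}$ is connected, then*
$$\dim\operatorname{Span}\{x_a\otimes y_a\}\ge\dim\operatorname{Span}\{x_a\}+\dim\operatorname{Span}\{y_a\}-1.$$

A subscheme of $\mathbb PV$ is *apolar* to $\mathcal A$ if $\mathcal A$ kills all forms of degree $m$ in its ideal.

**Lemma 2.3** (Buczyńska and Buczyński [3, Theorem 1.8]). *Let $m\ge2b$, and let the middle flattening of $\mathcal A$ have rank at most $b$. Then there is a unique zero-dimensional apolar scheme $Z$ of minimal degree, and $\deg Z\le b$.*

We call $Z$ the *minimal apolar scheme*. Write $|Z|$ for its support, $Z_p$ for its component at $p$, and $A=\prod_{p\in|Z|}A_p$ for its algebra of functions. If the linear forms $\ell_1,\dots,\ell_m$ vanish nowhere on $|Z|$, there is a functional $\lambda$ on $A$ with
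$$\mathcal A(u_1\cdots u_m)=\lambda\Big(\frac{u_1}{\ell_1}\cdots\frac{u_m}{\ell_m}\Big),\qquad u_i\in V^*. \tag{2.1}$$
By minimality, $\lambda$ kills no nonzero ideal. In particular, the socle of $A_p$, that is, the annihilator of its maximal ideal, is one-dimensional. Since $\dim A\le b$, forms of any degree at least $b$ restrict onto $A$.

**Definition 2.4.** Let $\delta(Z)$ be the least degree of a reduced curve in the linear span of $Z$ that contains every nonreduced component $Z_p$ as a subscheme. The curve may be reducible, disconnected, or empty.

**Lemma 2.5.** *The number $\delta(Z)$ is bounded in terms of $b$, and $r_S(\mathcal A)\le\delta(Z)(m+1)+b$.*

*Proof.* We may assume that $Z$ spans $\mathbb PV$, so $n\le b$. The ideal of $Z_p$ contains the $b$th power of the ideal of $p$. Hence $Z_p$ lies on any union of lines through $p$ whose directions satisfy no nonzero form of degree less than $b$. This bounds $\delta(Z)$.

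If $C$ attains $\delta(Z)$, then the reduced scheme $C\cup|Z|$ is apolar to $\mathcal A$. So $\mathcal A$ is a combination of $m$th powers of its points. An irreducible curve of degree $D$ contributes at most $Dm+1$ independent powers. ∎

## 3. Counterexamples whose rank is linear in the order

Fix $s\ge1$ and put
$$k=s+64,\qquad D=2^k,\qquad W=\{D\}\cup\{D-2^i: 0\le i\le k\},\qquad c=(k-2)D+1.$$
Thus $0\in W$ and $|W|=s+66$. Let $\Gamma$ be the additive semigroup generated by $W$.

For $N\ge0$, let $\ell(N)$ be the least number of terms from $\{1,2,4,\dots,D\}$ with sum $N$. For $0\le\rho<D$, the number $\ell(\rho)$ is the binary digit sum of $\rho$, and $\ell(qD+\rho)=q+\ell(\rho)$.

**Lemma 3.1.** *Let $\gamma=hD-\rho$ with $h\in\mathbb Z$ and $0\le\rho<D$.*

(i) *We have $\gamma\in\Gamma$ if and only if $h\ge\ell(\rho)$. The sums of $j$ elements of $W$ form the set $\Gamma\cap[0,jD]$.*

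(ii) *Every integer greater than $c$ lies in $\Gamma$, while $c-D+2^i\notin\Gamma$ for $0\le i\le k$.*

*Proof.* The number $\gamma$ is a sum of $j$ elements of $W$ exactly when $jD-\gamma=(j-h)D+\rho$ is a sum of $j$ elements of $\{0,1,2,4,\dots,D\}$. This means $\ell(\rho)\le h\le j$, which proves (i).

If $\gamma>c$, then either $h\ge k$, or $h=k-1$ and $\rho<D-1$. In both cases $h\ge\ell(\rho)$. Finally, $c=(k-1)D-(D-1)$, and $c-D+2^i=(k-2)D-(D-1-2^i)$ for $i<k$. These numbers violate the condition in (i). ∎

For an integer $e$, let $\Delta_e=\{\gamma\in\Gamma: e-\gamma\in\Gamma\}$.

**Lemma 3.2.** *There is an integer $e$ with $c<e\le c+2^{65}$ and $|\Delta_e|\ge2D+2$.*

*Proof.* Put $Q=2^{65}$ and $e=c+\beta$ with $1\le\beta\le Q$. Let $\gamma=hD-\rho$ as above, and write $\rho+\beta=qD+\rho'$ with $0\le\rho'<D$. Then
$$e-\gamma=(k-1-h+q)D-(D-1-\rho').$$
By Lemma 3.1, this lies in $\Gamma$ exactly when $h<q+\ell(\rho')=\ell(\rho+\beta)$. Writing $x^+=\max(x,0)$, we obtain
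$$|\Delta_e|=\sum_{\rho=0}^{D-1}\big(\ell(\rho+\beta)-\ell(\rho)\big)^+ .$$

Write $\rho=Q\rho_1+\rho_2$ and $\rho_2+\beta=\varepsilon Q+\rho_3$, with $0\le\rho_2,\rho_3<Q$ and $\varepsilon\in\{0,1\}$. Then
$$\ell(\rho+\beta)-\ell(\rho)=\big[\ell(Q\rho_1+\varepsilon Q)-\ell(Q\rho_1)\big]+\ell(\rho_3)-\ell(\rho_2).$$
By telescoping, the bracket has nonnegative mean over $\rho_1$. So the mean over $\rho_1$ of the positive part is at least $(\ell(\rho_3)-\ell(\rho_2))^+$.

If $\rho_2$ and $\beta$ are independent and uniform, then so are $\rho_2$ and $\rho_3$. Hence $\ell(\rho_3)-\ell(\rho_2)+65$ is binomial with parameters $130$ and $1/2$. The mean of $|\Delta_e|/D$ over $\beta$ is therefore at least
$$\frac{65}{2}\binom{130}{65}4^{-65}\ge\frac{\sqrt{65}}4>2.01,$$
where we used $\binom{2N}{N}4^{-N}\ge1/(2\sqrt N)$. ∎

Fix such an $e$, and note that $e<kD$. Let $\mathcal A_m$ be the symmetric tensor of order $m$ on $V=\mathbb C^W$ with entries
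$$(\mathcal A_m)_{w_1\dots w_m}=\begin{cases}1,& w_1+\dots+w_m=e,\\ 0,&\text{otherwise.}\end{cases}$$
Put $v(t)=(t^w)_{w\in W}$. Then $\mathcal A_m$ is the coefficient of $t^e$ in $v(t)^{\otimes m}$. It is a limit of divided differences, so its border rank is at most $e+1$.

A rank decomposition remains linearly independent after one mode is deleted [14, Lemma 3.1]. The next lemma gives a symmetric decomposition that does not.

**Lemma 3.3.** *Let $m\ge2k$ and $M=mD+1-e$. Then $r_S(\mathcal A_m)\le M$ and $r(\mathcal A_m)\le M-s$.*

*Proof.* We have $M>e$ and $e+M>mD$. So $e$ is the only integer in $[0,mD]$ congruent to $e$ modulo $M$, and
$$\mathcal A_m=\frac1M\sum_{\zeta^M=1}\zeta^{-e}v(\zeta)^{\otimes m}.$$

The $s$ numbers $\gamma_i=c-D+2^i$, $65\le i\le k$, lie in $[e-D,e)$ and outside $\Gamma$. Since $\gamma_i-M<0$ and $\gamma_i+M>(m-1)D$, no sum of $m-1$ elements of $W$ is congruent to $\gamma_i$ modulo $M$. Hence $\sum_\zeta\zeta^{-\gamma_i}v(\zeta)^{\otimes(m-1)}=0$. For arbitrary vectors $z_i\in V$ it follows that
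$$\mathcal A_m=\frac1M\sum_{\zeta^M=1}\Big(\zeta^{-e}v(\zeta)+\sum_i\zeta^{-\gamma_i}z_i\Big)\otimes v(\zeta)^{\otimes(m-1)}.$$
The matrix $(\zeta^{-\gamma_i})$ has rank $s$, so a suitable choice of the $z_i$ makes $s$ terms vanish. ∎

We now show that this symmetric decomposition is minimal. Inequality (3.2) below adapts the Bézout argument of Ranestad and Schreyer [11].

**Lemma 3.4.** *If $m\ge10kD^2$, then $r_S(\mathcal A_m)\ge mD+1-e$.*

*Proof.* Let $C\subset\mathbb PV$ consist of the points $[v(t)]$ and the point $[v(\infty)]$, where $v(\infty)$ is the basis vector with index $D$. Denote by $y$ and $y_i$ the coordinates with indices $D$ and $D-2^i$. Then $C$ is the zero set of the quadrics
$$y_i^2-y\,y_{i+1},\qquad 0\le i<k.$$
Indeed, $y=1$ gives $y_i=y_0^{2^i}$, and $y=0$ leaves only $[v(0)]$.

Let $\mathcal A_m=\sum_{a\in X}x_a^{\otimes m}$ be a symmetric rank decomposition. By Lemma 3.3, $|X|\le mD$. Let $X_1$ index the points on $C$, and let $X_2$ index the others. Choose a quadric $q$ that vanishes on $C$ and at no point of $X_2$. Let $\Pi(t)$ be the product of $t-\tau$ over those $\tau\in\mathbb C\setminus\{0\}$ for which $[v(\tau)]$ occurs in $X_1$.

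*Step 1: $X_2$ is empty.* Choose a multiple $H(t)$ of $\Pi(t)$ with $H\equiv1\pmod{t^{e+1}}$ and $\deg H\le|X_1|+e$. Put
$$j=\lfloor(|X_1|+e)/D\rfloor+1,\qquad m'=m-j.$$
Then $|X_1|\ge(j-1-k)D$, so
$$|X_2|\le(m'+k+1)D. \tag{3.1}$$

We claim that
$$|X_2|\ge\big(D+\tfrac12\big)(m'-2k). \tag{3.2}$$
We may assume $m'\ge2k$. By Lemma 3.1, $H(t)=h(v(t))$ for a form $h$ of degree $j$. Since $\deg H<jD$, we have $h(v(\infty))=0$. Contracting the decomposition with $h$ gives, for some scalar $\alpha$,
$$\mathcal B:=\mathcal A_{m'}-\alpha\,v(0)^{\otimes m'}=\sum_{a\in X_2}h(x_a)\,x_a^{\otimes m'}.$$
For $k\le i\le m'-k$, Lemma 3.1(i) shows that the $i$th flattening of $\mathcal A_{m'}$ has rank $|\Delta_e|$. So that of $\mathcal B$ has rank at least $2D+1$.

Let $U_i\subset\mathbb C^{X_2}$ be the space of values of forms of degree $i$. The $i$th flattening of $\mathcal B$ factors through $U_i$. It kills $qU_{i-2}$, because $\mathcal B$ kills every form vanishing on $C$. Multiplication by $q$ is injective on $\mathbb C^{X_2}$, so
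$$\dim U_i-\dim U_{i-2}\ge2D+1.$$
Summing over $i=k,k+2,\dots$ up to $m'-k$ proves (3.2).

Inequalities (3.1) and (3.2) give $m'\le8kD$, and then $|X_2|\le9kD^2$. Contracting the original decomposition with $q$ gives
$$\sum_{a\in X_2}q(x_a)\,x_a^{\otimes(m-2)}=0.$$
By Lemma 2.1, $X_2$ is empty.

*Step 2: counting on $C$.* If $e+\deg\Pi>mD$, we are done. Otherwise Lemma 3.1 gives a form $f$ of degree $m$ with $f(v(t))=t^e\Pi(t)$. We have $\mathcal A_m(f)=\Pi(0)\ne0$, while $f$ vanishes at every point of the decomposition except possibly $[v(\infty)]$. So that point occurs, and $f(v(\infty))\ne0$. The latter means $e+\deg\Pi=mD$. Therefore $|X|\ge\deg\Pi+1=mD+1-e$. ∎

Lemmas 3.3 and 3.4 give the main result of this section.

**Theorem 3.5.** *Let $s\ge1$, $k=s+64$, and $m\ge10k4^k$. The symmetric $0/1$ tensor $\mathcal A_m$ has order $m$, dimension $s+66$, and border rank at most $k2^k$. Over $\mathbb C$ it satisfies*
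$$r(\mathcal A_m)+s\le r_S(\mathcal A_m)=2^km+1-e.$$

**Corollary 3.6.** *For all sufficiently large $m$, the least rank of a complex counterexample to Comon's Conjecture of order $m$ lies between $m+1$ and $2^{65}m$.*

*Proof.* The lower bound is [14, Corollary 4.3]. For the upper bound, take $s=1$. ∎

## 4. Rank and symmetric rank for the case of bounded border rank

Fix $b$. Let $\mathcal A$ be symmetric of order $m\ge2b$ and border rank at most $b$, with minimal apolar scheme $Z$. We may assume that $Z$ spans $\mathbb PV$, so $n\le b$. Our aim is to prove
$$r(\mathcal A)\ge\delta(Z)m-O_b(1).$$
We track how the span of a rank decomposition grows as modes are added one at a time. If many modes added fewer than $\delta(Z)$ dimensions, a limiting argument would produce a curve of too small a degree.

Take a rank decomposition
$$\mathcal A=\sum_{a\in X}x^{(a,1)}\otimes\cdots\otimes x^{(a,m)}.$$
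No nonempty partial sum is zero. Choose the $\ell_i$ in (2.1) generally, and put $w_a=\prod_i\ell_i(x^{(a,i)})$. Then no nonempty partial sum of the $w_a$ is zero.

Let $B=\mathbb C^X\times A$, with projections $\pi$ to $A$ and $\pi_p$ to $A_p$. An element $f\in B$ has values $f(a)$ for $a\in X$ and $f(p)$ for $p\in|Z|$. For a form $h$, define $h^{(i)}\in B$ by evaluating $h/\ell_i^{\deg h}$ at the points $x^{(a,i)}$ and restricting it to $Z$. Put
$$L_i=\{u^{(i)}:u\in V^*\},\qquad L_S=\prod_{i\in S}L_i,\qquad d(S)=\dim L_S.$$
Here a product of subspaces means the span of the products. Each $L_i$ contains $1$. We abbreviate $S\cup\{j\}$ to $S\cup j$. Equation (2.1) becomes
$$\sum_{a\in X}w_af(a)=\lambda(\pi f),\qquad f\in L_{\{1,\dots,m\}}. \tag{4.1}$$

**Lemma 4.1.** *Let $S,I\subset\{1,\dots,m-b\}$ be disjoint.*

(i) *Restriction $L_S\to\mathbb C^X$ is injective. In particular, $d(S)\le r(\mathcal A)$.*

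(ii) *We have $d(S\cup I)\ge d(S)+d(I)-b$.*

*Proof.* (i) Suppose that $f\in L_S$ vanishes on $X$. Multiplying by the last $b$ modes and using (4.1) gives $\lambda(\pi(f)A)=0$. Hence $\pi f=0$.

(ii) Regard all spaces as subspaces of $\mathbb C^X$. Let $X_1,\dots,X_t$ be the connected components of the family $\{\bigotimes_{i\in S\cup I}x^{(a,i)}\}_{a\in X}$. Put
$$U=\bigoplus_lL_S|_{X_l},\qquad U'=\bigoplus_lL_I|_{X_l}.$$
Lemma 2.2, summed over the components, gives $\dim U+\dim U'-t\le d(S\cup I)$.

Let $H\subset U\cap U'$ be spanned by the indicator functions of the $X_l$, and let $H_0=\{\theta\in H\cap L_S:\pi\theta=0\}$. Then
$$\dim H_0\ge t-(\dim U-d(S))-b.$$
The pairing $\sum_aw_a\theta(a)f(a)$ is nondegenerate on $H$, by the choice of the $w_a$. By (4.1), it vanishes on $H_0\times L_I$. Hence $d(I)\le\dim U'-\dim H_0$. These three inequalities prove (ii). ∎

**Suppose from now until Theorem 4.9 that the desired bound fails.** Then there is a sequence of examples with $\delta(Z)m-r(\mathcal A)\to\infty$. By Lemma 2.5, we may assume that $\delta(Z)=\delta\ge1$ is constant. We may also assume that $n$, the number of points of $|Z|$, and the lengths of the $Z_p$ are constant.

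The *$p$-pattern* of $a\in X$ on a sequence of modes is the binary word that has $0$ at $i$ if $[x^{(a,i)}]=p$, and $1$ otherwise.

**Lemma 4.2.** *After passing to a subsequence of examples, the $\nu$th example has a sequence of $2\nu$ distinct modes in $\{1,\dots,m-b\}$ with the following properties.*

(i) *For a subset $I$ of the sequence, $d(I)$ depends only on $|I|$, and $d(I)\le\delta|I|+b$.*

(ii) *Each initial segment lies in a set $S\subset\{1,\dots,m-b\}$ such that every later term $j$ satisfies $j\notin S$ and $d(S\cup j)\le d(S)+\delta-1$.*

(iii) *No $p$-pattern contains $0110$ as a subsequence.*

*Proof.* We construct $S_0\subset S_1\subset\cdots\subset\{1,\dots,m-b\}$, where $S_k$ is maximal under inclusion subject to
$$d(S_k)\ge\delta(|S_k|-k).$$
The empty set satisfies the condition for $k=0$. Given $S_{k-1}$, choose $i_k\notin S_{k-1}$. The set $S_{k-1}\cup i_k$ satisfies the condition for $k$, and we enlarge it to a maximal one.

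The process stops only when $S_k=\{1,\dots,m-b\}$. At that point $r(\mathcal A)\ge\delta(m-b-k)$. So the length of $i_1,i_2,\dots$ tends to infinity along our examples.

By maximality, $d(S_k\cup I)<d(S_k)+\delta|I|$ for nonempty $I$ disjoint from $S_k$. This gives (ii). For $k=0$, together with Lemma 4.1(ii), it gives the bound in (i). Both statements pass to subsequences.

Color each subset $I$ of the sequence by $d(I)$ and by the sets of $p$-patterns occurring on it, for $p\in|Z|$. The number of colors is bounded in terms of $|I|$ and $b$. Ramsey's theorem gives arbitrarily long subsequences on which the color depends only on $|I|$. This proves (i).

For (iii), fix $p$. Choose a linear form $y$ that vanishes at $p$ and at no $[x^{(a,i)}]\ne p$. The product $\prod_{i\in P}y^{(i)}$ is nonzero at $a$ exactly when the pattern of $a$ equals $1$ throughout $P$. By triangularity, at most $d(I)$ patterns occur on $I$.

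Fix $k$ with $2^k>\delta k+b$. No pattern contains $(01)^k$ as a subsequence, since otherwise all $2^k$ words would occur on every set of $k$ terms. So each pattern has at most $k$ maximal runs of ones.

If $0110$ occurs on some four terms, it occurs on any four. Consider $N$ terms. For all positions $1<i<i'<N$, some pattern then has a run of ones beginning at $i$ and a run of ones ending at $i'$. One pattern accounts for at most $k^2$ such pairs. Hence $\binom{N-2}2\le k^2(\delta N+b)$, which is false for large $N$. ∎

We now take the ultraproduct of these examples along a nonprincipal ultrafilter. Its objects are sequences indexed by $\nu$, identified when they agree for almost all $\nu$. We keep the same letters, and obtain the following data.

- The ultrapower $\mathbb F$ of $\mathbb C$ is algebraically closed of characteristic zero, and $Z=\operatorname{Spec}A$ is a finite subscheme of $\mathbb P^{n-1}_{\mathbb F}$.
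- The ultraproduct $R$ of the algebras $\mathbb C^X$ is a ring of $\mathbb F$-valued functions on the ultraproduct set $X$. Each element of $R$ is a unit times an idempotent, so all ideals are radical and all primes are maximal. We have $B=R\times A$.
- Counting from the start of each half of the sequence in Lemma 4.2 gives two copies $I^-$ and $I^+$ of $\mathbb N$, with $I^-$ preceding $I^+$. For each of their elements $i$ we have $L_i\subset B$.

For infinite $I$, let $L_I$ be the union of the $L_J$ over finite $J\subset I$. We call the elements of $L_{I^-\cup I^+}$ *multilinear*. By Lemma 4.1(i), they are determined by their values on $X$.

Lemma 4.2(iii) still holds. For finite $I$ we have $d(I)=d_{|I|}$, where $d_k\le\delta k+b$. In particular,
$$d_{k+1}-d_k\le\delta\quad\text{for infinitely many }k. \tag{4.2}$$

No reduced curve over $\mathbb F$ of degree less than $\delta$ contains all nonreduced components of $Z$. Indeed, such a curve and these inclusions would be defined over a finitely generated subring of $\mathbb F$. After inverting one element, all geometric fibers over this ring are reduced curves of the same degree. Taking $\nu$th coordinates specializes the ring to $\mathbb C$ for almost all $\nu$, which contradicts the definition of $\delta$.

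**Lemma 4.3.** *Let $N$ be $I^-$ or $I^+$. There are an infinite set $N'\subset N$ and finitely many primes of $R$ such that $\dim fL_{N'}<\infty$ for every multilinear $f$ lying in all these primes.*

*Proof.* We work in $R$. Let $\mathfrak P$ be a prime and let $f\notin\mathfrak P$ be multilinear. For finite $J\subset I^-\cup I^+$, let $\epsilon_J$ be the indicator function of the set where $f\neq0$ and all elements of $L_J\cap\mathfrak P$ vanish. Then $\epsilon_J\in R\setminus\mathfrak P$.

We say that $(f,\mathfrak P)$ *grows along* an infinite set $N'$ if, for each $J$, the space
$$\epsilon_JL_{\{i'\in N':\,i'<i\}}$$
is stable under $L_i$ for only finitely many $i\in N'$. Stability is preserved when a space is multiplied by further $L_{i'}$. So growth passes to infinite subsets of $N'$. For the same reason, it gives $\dim\epsilon_JL_I\ge|I|$ for all finite $I$ sufficiently far out in $N'$.

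Consider lists $(f_1,\mathfrak P_1),\dots,(f_q,\mathfrak P_q)$ that grow along a common $N'\subset N$ and satisfy $f_l\in\mathfrak P_{l'}$ for $l'<l$. Choose $J$ with all $f_l\in L_J$, and choose $I$ far out in $N'$. The function $\epsilon_J$ of the $l$th pair kills $f_{l+1},\dots,f_q$, and it maps $f_lL_I$ onto a space of dimension at least $|I|$. Hence
$$q|I|\le d(J\cup I)\le\delta(|J|+|I|)+b.$$
Thus $q\le\delta$, and we can take a longest list, possibly empty.

Suppose that a multilinear $f$ lies in all its primes and that $fL_{N'}$ is infinite-dimensional. The set $\{g\in R:\dim gL_{N'}<\infty\}$ is an ideal not containing $f$. It lies in a prime $\mathfrak P$ not containing $f$. For the pair $(f,\mathfrak P)$, every space $\epsilon_JL_{N'}$ is therefore infinite-dimensional.

Let $J_1\subset J_2\subset\cdots$ be finite sets exhausting $I^-\cup I^+$. We can choose $i_1<i_2<\cdots$ in $N'$ so that $\epsilon_{J_k}L_{i_1}\cdots L_{i_{k-1}}$ is not stable under $L_{i_k}$. If $J\subset J_k$, then $\epsilon_{J_k}$ is a multiple of $\epsilon_J$, so the same holds with $\epsilon_J$. Thus $(f,\mathfrak P)$ grows along $\{i_k\}$ and extends the list, a contradiction. ∎

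Replace $I^-$ and $I^+$ by the subsets given by Lemma 4.3. Call a prime of $B$ *marked* if it comes from one of these two applications or is the kernel of evaluation at a point of $|Z|$.

After shrinking $I^+$, each marked prime is of one of two kinds. It is *constant* if the image of $L_i$ in its residue field is $\mathbb F$ for every $i\in I^+$. It is *moving* if this holds for no $i\in I^+$. Let $\mathcal N$ be the space of elements of $L_{I^+}$ that lie in all marked primes.

**Lemma 4.4.** *Let $f\in\mathcal N$ and $p\in|Z|$. Then $\pi_pf$ lies in the socle of $A_p$. It is zero if $f$ vanishes at every $a\in X$ whose $p$-pattern on $I^+$ has at most one entry $1$.*

*Proof.* Let $f\in L_J$ with $J$ finite. By Lemma 4.3, $fL_{I^-}L_{I^+}$ is finite-dimensional. So there is a finite $I$ disjoint from $J$ such that $U=fL_I$ is stable under all $L_i$ with $i\notin I\cup J$. All elements involved are multilinear, so this holds in $B$ as well as in $R$.

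These multiplication operators commute. They are diagonalizable, because $U$ embeds in a ring of functions. Write $f$ as a sum of joint eigenvectors $f_\chi\in U$.

Suppose that $\pi_pf_\chi\ne0$. It is a joint eigenvector for generators of $A_p$, so it lies in the socle, and the eigenvalues are the values at $p$. This proves the first assertion.

Any $a$ with $f_\chi(a)\ne0$ then satisfies $[x^{(a,i)}]=p$ for all but finitely many $i\in I^-\cup I^+$. By Lemma 4.2(iii), its $p$-pattern on $I^+$ has at most one entry $1$. Also $f(a)\ne0$, since $f_\chi$ is a multiple of $f$. Under the additional hypothesis there is no such $a$. Hence $f_\chi=0$, a contradiction. ∎

Let $\kappa$ be the product of the residue fields of the moving primes, and denote images in $\kappa$ by a bar. By the algebra *generated* by a subset of $\kappa$, we mean the smallest $\mathbb F$-subalgebra that contains it and is a product of fields.

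**Lemma 4.5.** *After finitely many elements are removed from $I^+$, the spaces $\bar L_i$, $i\in I^+$, generate the ring $K$ of rational functions on a smooth projective curve $\widetilde C$, possibly disconnected or empty. There is a finite $J_1\subset I^+$ such that $\bar L_{J_1}$ spans $K$ over $\mathbb F(t)$ whenever $j\in I^+\setminus J_1$ and $t\in\bar L_j$ is nonconstant on every component.*

*Proof.* We may assume that there is a moving prime. Let $t\in\bar L_j$ be nonconstant, hence transcendental, in each factor of $\kappa$. Let $M$ be the $\mathbb F(t)$-span of $\bar L_{I^+\setminus j}$. We claim that
$$\dim_{\mathbb F(t)}M\le\delta. \tag{4.3}$$
By (4.2), every finite subset of $I^+\setminus j$ lies in a finite $I\subset I^+\setminus j$ with $d(I\cup j)\le d(I)+\delta$. For $U=\bar L_I$ we get $\dim(U+tU)\le\dim U+\delta$, and hence
$$\dim(U+tU+\dots+t^kU)\le\dim U+k\delta.$$
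If $U$ has $\rho$ elements independent over $\mathbb F(t)$, the left side is at least $\rho(k+1)$. Letting $k$ grow proves (4.3).

Thus $M$ is spanned by $\bar L_I$ for a finite $I$, and so it is stable under all but finitely many $\bar L_i$. Since $1\in M$, the stabilizer of $M$ is a finite-dimensional reduced $\mathbb F(t)$-algebra contained in $M$. Let $K_l$ be generated by the $\bar L_i$ with $i\ge l$. For large $l$ it lies in this stabilizer, so it is a product of function fields in one variable.

The decreasing chain $K_l$ has at most $\delta$ strict steps. Otherwise, choose elements of $\bar L_i\setminus K_{i+1}$ for $\delta+1$ values of $i$, and take $j$ beyond them. These elements are independent over $\mathbb F(t)\subset K_j$, contrary to (4.3). After removing an initial segment, every tail of $I^+$ therefore generates the same $K$. The previous paragraph now gives $M=K$ for all $j$ and $t$.

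Choose $\delta$ disjoint finite subsets of $I^+$, each generating $K$, and let $J_1$ be their union. Multiply by their spaces one at a time. Each step enlarges the $\mathbb F(t)$-span, unless that span is stable under $K$ and hence equal to $K$. By (4.3), the final span is $K$. ∎

Let $D_i$ be the polar divisor of the linear system $\bar L_i$, and put $\delta_i=\deg D_i$. The system defines a morphism $\varphi_i:\widetilde C\to\mathbb P^{n-1}_{\mathbb F}$, nonconstant on each component. Its reduced image has degree at most $\delta_i$.

By a *general* $g\in L_j$, for $j\notin J_1$, we mean $g=t-\alpha$. Here $\bar t$ has polar divisor $D_j$, the scalar $\alpha\in\mathbb F$ avoids a finite set depending on the context, and $g$ is a unit of $B$. Such an $\alpha$ exists, because only finitely many complex numbers must be avoided for each $\nu$.

The zero set $\Phi\subset\widetilde C$ of a general $g$ consists of $\delta_j$ simple zeros and avoids any prescribed finite set. We always take it to avoid the poles of the finitely many $L_i$ in use. By Lemma 4.5, evaluation $L_{J_1}\to\mathbb F^\Phi$ is surjective for general $g$.

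**Lemma 4.6.** *There is a finite set $J_0$, with $J_1\subset J_0\subset I^+$, that has the following property. Let $I\supset J_0$ be a finite subset of $I^+$, let $j\in I^+\setminus I$, and let $g\in L_j$ be general. Then every element of $L_{I\cup j}$ vanishing on $\Phi$ lies in $gL_I+\mathcal N$.*

*Proof.* Put $d'(I)=\dim L_I/(L_I\cap\mathcal N)$. We have $\bar L_I\subset H^0(\widetilde C,\sum_{i\in I}D_i)$, and there are finitely many constant primes. Hence $d'(I)-\sum_{i\in I}\delta_i$ is bounded above.

For $I\supset J_1$, evaluation on $\Phi$ maps $L_{I\cup j}/(L_{I\cup j}\cap\mathcal N)$ onto $\mathbb F^\Phi$. It kills the image of $gL_I$, which has dimension $d'(I)$. So $d'(I\cup j)\ge d'(I)+\delta_j$.

Choose $J_0\supset J_1$ to maximize $d'(J_0)-\sum_{i\in J_0}\delta_i$. Then equality holds whenever $I\supset J_0$, and the kernel is exactly the image of $gL_I$. ∎

Call $p\in|Z|$ *exceptional for $j$* if some $a_p\in X$ has a $p$-pattern on $I^+$ whose only entry $1$ is at $j$. Let $\sigma_j$ be the number of such $p$. The model for this situation is the nonsymmetric decomposition in [14, (4.1)]. Each exceptional point will cost at most one additional line.

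**Lemma 4.7.** *For every $j\in I^+\setminus J_0$, we have $\delta_j+\sigma_j\ge\delta$.*

*Proof.* Each constant prime defines a point of projective space by reducing $u\mapsto u^{(j)}$ modulo that prime. Let $Y$ be the reduced union of these points and $\varphi_j(\widetilde C)$. It contains $|Z|$.

Fix $p\in|Z|$, and let $h$ be a form of degree $k$ vanishing on $Y$. Then $h^{(j)}$ lies in all marked primes. Write $h=\sum_ly_lh_l$, with the $y_l$ linear and vanishing at $p$. If $h$ vanishes to order at least two at $p$, choose all $h_l$ to vanish at $p$.

Let $I$ consist of $J_0$ and $k\delta_j$ further modes of $I^+\setminus j$. Choose a general $g\in L_j$ so that $\varphi_i(\Phi)$ misses $|Z|$ for all $i\in I$. Assign $k$ of the further modes to each $q\in\Phi$. In each such mode $i$, take a linear form that vanishes at $\varphi_i(q)$ and nowhere on $|Z|$. The product $f_0\in L_I$ vanishes to order at least $k$ on $\Phi$, and $\pi f_0$ is a unit.

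Suppose that $f'\in L_I$ vanishes to order at least $o\ge1$ on $\Phi$, and let $u$ be linear. Lemma 4.6 gives $f'u^{(j)}\equiv gf''\pmod{\mathcal N}$, where $f''\in L_I$ vanishes to order at least $o-1$. Applying this $k-1$ times to each monomial of $h_l$, we find $f_l\in L_I$ with
$$f_0h_l^{(j)}\equiv g^{k-1}f_l\pmod{\mathcal NB}. \tag{4.4}$$
Put $f=\sum_ly_l^{(j)}f_l\in L_{I\cup j}$. Then
$$f_0h^{(j)}-g^{k-1}f\in\sum_ly_l^{(j)}\mathcal NB.$$
Hence $f\in\mathcal N$. By Lemma 4.4, $\pi_p$ kills the right side. So $\pi_ph^{(j)}$ is a unit multiple of $\pi_pf$, and it lies in the socle of $A_p$.

We next apply the second assertion of Lemma 4.4. The element $f$ vanishes whenever $[x^{(a,j)}]=p$. So it suffices to check the points $a$ whose only entry $1$ is at $j$. If $p$ is not exceptional, there are none. If $h$ vanishes to order two at $p$, then (4.4) gives $f_l(a)=f_l(p)=0$ at all these points. In both cases $\pi_ph^{(j)}=0$.

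Thus $Z_p\subset Y$ when $p$ is not exceptional. For exceptional $p$, let $\mathfrak i\subset\mathfrak m$ be the ideals of $Y$ and $p$ in the local ring of projective space at $p$. The map $\mathfrak i\to A_p$ takes values in the one-dimensional socle and kills $\mathfrak i\cap\mathfrak m^2$. It is therefore differentiation along a tangent vector at $p$. Adding a line tangent to this vector gives a reduced scheme containing $Z_p$.

So $Z$ lies in the reduced union of $Y$ and at most $\sigma_j$ lines. Its nonreduced components lie in the one-dimensional part of this union, which has degree at most $\delta_j+\sigma_j$. This degree is at least $\delta$. ∎

**Lemma 4.8.** *After $J_0$ is enlarged, $d_{k+1}-d_k=\delta$ for all $k\ge|J_0|$. Moreover, for $I$, $j$, and $g$ as in Lemma 4.6,*
$$L_{I\cup j}=gL_I+L_{J_0\cup j}. \tag{4.5}$$

*Proof.* Enlarge $J_0$ to contain a set $J_2$ of $b$ modes disjoint from $J_1$. Consider the following $\delta_j+\sigma_j$ functionals on $L_{I\cup j}$: evaluation at each $q\in\Phi$, and
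$$\theta_p(f)=\frac{f(a_p)}{g(a_p)}-\frac{f(p)}{g(p)}\qquad(p\text{ exceptional for }j).$$
All of them kill $gL_I$. We claim that they are independent on $L_{J_0\cup j}$.

First, choose a product $\eta\in L_{J_2}$ of linear forms that vanishes on $|Z|$ and is nonzero on each component of $\widetilde C$. For general $g$, the space $\eta L_{J_1}$ maps onto $\mathbb F^\Phi$, and every $\theta_p$ kills it.

Second, for exceptional $p$, choose $\eta_p\in L_{J_2}$ that is nonzero at $p$ and zero on the rest of $|Z|$. Choose a linear form $y$ with $y(p)=0\ne y(x^{(a_p,j)})$. Then $\theta_{p'}(\eta_py^{(j)})\ne0$ exactly when $p'=p$. This proves the claim.

By Lemma 4.7, we now have $d(I\cup j)-d(I)\ge\delta_j+\sigma_j\ge\delta$. Since $d_k\le\delta k+b$, equality holds throughout once $|I|$ is large. Enlarge $J_0$ accordingly. The common kernel of the functionals is then exactly $gL_I$, and their independence on $L_{J_0\cup j}$ gives (4.5). ∎

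We can now complete the argument.

**Theorem 4.9.** *For every $b$ there is a constant $K(b)$ with the following property. Let $\mathcal A$ be a complex symmetric tensor of any dimension, of order $m\ge2b$, and of border rank at most $b$. Let $Z$ be its minimal apolar scheme. Then*
$$\delta(Z)\,m-K(b)\le r(\mathcal A)\le r_S(\mathcal A)\le\delta(Z)\,m+K(b).$$

*Proof.* The upper bound is Lemma 2.5. Suppose that the lower bound fails, so that Lemmas 4.2–4.8 apply.

Choose $j_1<\dots<j_N$ in $I^+$ beyond $J_0$, and put $I_l=\{j_1,\dots,j_l\}$. Consider the $N$ identities (4.5) with $I=J_0\cup I_{l-1}$ and $j=j_l$. They involve only finite-dimensional spaces. So for almost all $\nu$ they hold in the $\nu$th example, with each $g$ a unit and with $d(I_N)=d_N$. Fix such a $\nu$.

Let $S\supset J_0$ be the set given by Lemma 4.2(ii) for the initial segment ending at the last element of $J_0$. Multiplying (4.5) by $L_{S\setminus J_0}$ gives
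$$L_{S\cup I_l}=gL_{S\cup I_{l-1}}+L_{S\cup j_l}.$$
Both summands contain $gL_S$. Therefore
$$d(S\cup I_l)-d(S\cup I_{l-1})\le d(S\cup j_l)-d(S)\le\delta-1.$$
Summing over $l$ and applying Lemma 4.1(ii), we get $d_N\le(\delta-1)N+b$. But Lemma 4.8 gives $d_N\ge\delta(N-|J_0|)$. For large $N$ this is a contradiction. ∎

**Corollary 4.10.** *Let $G(b)$ be the supremum of $r_S(\mathcal A)-r(\mathcal A)$ over all complex symmetric tensors of border rank at most $b$, of all orders and dimensions. Then $G(b)$ is finite for every $b$, and $G(b)\to\infty$ as $b\to\infty$.*

*Proof.* For $m\ge2b$, apply Theorem 4.9. For $m<2b$, the tensor lies in the $m$th symmetric power of a space of dimension at most $b$, so its symmetric rank is bounded in terms of $b$. The last assertion follows from Theorem 3.5. ∎

**Remark 4.11.** We have not optimized the constants in section 3, and the proof of Theorem 4.9 gives no explicit value of $K(b)$. We do not know whether $r_S(\mathcal A)-r(\mathcal A)$ is bounded by a function of $r(\mathcal A)/m$ when the border rank is unrestricted.
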